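# Real-Time Geo-Indistinguishability: Which Location Traces Can Be Tracked Privately

Claude

*Autonomous unpublished manuscript*

## Abstract

A user who queries a location-based service repeatedly must report each location before the next one is known. If the reports are perturbed independently, the geo-indistinguishability of the trace degrades linearly with its length. In this paper we determine, for every class of possible movements, how much better a real-time mechanism can do.

We introduce the *sequential packing number* of a class of traces. We prove that it characterizes the achievable pairs of privacy level $\epsilon$ and error $\alpha$, up to a factor $O(\log(\epsilon\alpha))$ in each. The result holds in every separable metric space and for infinite traces. The factor depends neither on the number of queries nor on the size of the region, and it is optimal up to a $\log\log$ factor.

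As a consequence, we obtain an exact criterion for the classes that can be tracked forever with finite privacy level and bounded error. A user who stays within distance $r$ of one of $M$ known routes can be tracked forever with error $O((r+\epsilon^{-1}\log M)\log\log M)$. A user who moves at an unknown constant velocity cannot be tracked forever with any bounded error.

## 1. Introduction

Location-based services (LBSs) are seldom used only once. Navigation, delivery and social applications receive a stream of locations, each of which has to be reported at the moment of the query.

*Geo-indistinguishability*, introduced by Andrés, Bordenabe, Chatzikokolakis and Palamidessi [1], requires two locations at distance $r$ to produce reports whose distributions differ by a factor of at most $e^{\epsilon r}$. It extends to traces by taking $r$ to be the largest distance between corresponding points. The authors of [1] observe that perturbing $T$ points independently gives only $T\epsilon$-geo-indistinguishability. They leave as future work the design of mechanisms that protect many locations with reasonable noise.

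Such mechanisms must exploit some regularity in the user's movements. We therefore fix a class $F$ of traces on which the service has to be accurate, while privacy has to hold whatever the user does. The question is which classes allow this, and at what price.

As a running example, consider three couriers who report their positions to a dispatch service. The first follows, roughly, one of finitely many known routes. The second leaves the depot at an unknown constant velocity. The third chooses freely, at each time $t$, between two known places at distance $t$ from each other. The trace of the second courier is described by two numbers, while that of the third contains infinitely many independent choices. Nevertheless, the first and the third can be tracked privately forever, and the second cannot.

The quantity that explains this concerns the *order* in which a trace reveals information. Suppose that each trace may be disguised by moving its points by at most $R$. Call two traces *confusable* if they move more than $\alpha$ apart while their disguises still coincide. Informally, our main result is the following.

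> A class can be tracked in real time, with privacy level about $\epsilon$ and error about $\alpha$, iff for every radius $R$ at most about $e^{\epsilon R}$ of its traces can be made pairwise confusable.

Necessity follows from a short packing argument. Sufficiency requires a new mechanism, which must pay only for the information that its reports reveal. It can afford no cost per query, since there may be infinitely many queries. It can afford no cost per distance scale either, since the condition may be tight at all scales at once.

**Contribution.** Our results are the following.

- We characterize real-time geo-indistinguishability for every class of traces, up to a factor $O(\log(\epsilon\alpha))$ in both parameters (Theorem 3.3). This gives an exact criterion for tracking over an infinite horizon (Corollary 3.4).
- We construct a mechanism that attains the bound (Theorem 4.1).
- We derive horizon-independent error bounds for users who follow known routes. For every convex class we determine the optimal error at a given $\epsilon$, up to logarithmic factors (Section 5).
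- We show that real-time reporting can cost a factor $\Theta(T)$ over offline release, even for a two-parameter class. We also show that the logarithm in the characterization is necessary, up to a $\log\log$ factor (Section 6).

The results are information-theoretic. We make no claim about running time, and we have not optimized constants.

**Road Map.** Section 2 discusses existing approaches. Section 3 defines sequential packings and states the characterization, and Section 4 describes the mechanism. Section 5 gives applications, and Section 6 compares real-time and offline mechanisms. Section 7 discusses related work and Section 8 concludes. All proofs are in the appendix.

## 2. Existing Approaches to Protecting Traces

**Independent noise.** Dividing the budget among $T$ reports, as in [1], makes the noise grow linearly in $T$. Concentrated geo-privacy [12] reduces the growth to about $\sqrt T$ by weakening the privacy definition. Neither approach uses the structure of the movements. We keep the original definition.

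**Prediction.** The predictive mechanism of Chatzikokolakis, Palamidessi and Stronati [5] tests privately whether a public prediction is good enough, and draws fresh noise only if it is not. Each test consumes budget, so the cost is still linear in the number of tests.

The sparse vector technique [7] avoids paying for successful predictions. The median mechanism of Roth and Roughgarden [17] combines it with a shrinking set of candidates. Adapted to a user in the plane who stays within $r$ of one of $M$ routes, it gives error $O(r+\epsilon^{-1}\log M\log T)$. This diverges with $T$, and says nothing about classes with no finite cover.

**Offline release.** If the whole trace is known in advance, the exponential mechanism [15] selects one of the $M$ routes with error $O(r+\epsilon^{-1}\log M)$. Lower bounds come from the packing argument of Hardt and Talwar [8], which counts well-separated inputs in a ball. Liang, Shu and Yi [11] release entire curves under the $L^2$ metric by expanding them in a basis. These methods use the future of the trace.

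**Online versus offline.** In standard differential privacy, answering online can be much harder than answering offline [3, 9]. The separation of Bun, Steinke and Ullman [3] uses queries whose later answers reveal the earlier ones, but not conversely. Sequential packings measure a similar phenomenon. Those works prove separations for particular problems, whereas we seek a matching mechanism for every class.

## 3. Sequential Packings

**Probabilistic model.** Let $(\mathcal X,d)$ be a separable metric space, for instance the plane or a road network. A *trace* $\mathbf x=(x_1,x_2,\dots)$ is a sequence of points of a fixed length $T\le\infty$, and
$$d_\infty(\mathbf x,\mathbf x')=\sup_t d(x_t,x'_t).$$
A *class* is a nonempty set $F$ of traces. Balls are closed, and $\log$ is in base 2.

A mechanism $K$ is *real-time* if its report $z_t\in\mathcal X$ is a function of $x_1,\dots,x_t$ and of a secret random seed. As in [1, 4], it satisfies *$\epsilon$-geo-indistinguishability* if
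$$K(\mathbf x)(Z)\le e^{\epsilon d_\infty(\mathbf x,\mathbf x')}\,K(\mathbf x')(Z)$$
for all traces $\mathbf x,\mathbf x'$ at finite distance and all measurable sets $Z$ of reported traces. The traces $\mathbf x,\mathbf x'$ need not belong to $F$, so a wrong model of the user can harm accuracy but never privacy.

The mechanism is *$\alpha$-accurate on $F$* if, for every $\mathbf x\in F$, with probability at least $2/3$ we have $d(x_t,z_t)\le\alpha$ for all $t$ simultaneously.

### 3.1 Definition

**Definition 3.1 (sequential packing).** An *$(\alpha,R)$-sequential packing* of $F$ is a finite family of pairs $(\mathbf x^i,\mathbf y^i)$, where $\mathbf x^i\in F$ and the *disguise* $\mathbf y^i$ is an arbitrary trace, such that:

1. $d_\infty(\mathbf x^i,\mathbf y^i)\le R$ for every $i$;
2. for all $i\ne j$ there is a time $t$ with $d(x^i_t,x^j_t)>\alpha$ and $y^i_s=y^j_s$ for all $s\le t$.

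We write $N(\alpha,R)$ for the supremum of the sizes of such families. The class is *$(\epsilon,\alpha)$-sparse* if $N(\alpha,R)\le 2e^{\epsilon R}$ for all $R>0$.

If all disguises are equal, this is an ordinary packing inside a ball of radius $R$. In general the disguises form a tree: once two traces have separated, their disguises may separate too. The traces of a sequential packing can therefore be arbitrarily far from each other. Note that $N(\alpha,R)=1$ for $R\le\alpha/2$.

### 3.2 Characterization

Sequential packings are an obstacle for every real-time mechanism.

**Proposition 3.2.** *If a real-time mechanism satisfies $\epsilon$-geo-indistinguishability and is $\alpha/2$-accurate on $F$, then $N(\alpha,R)\le\frac32e^{\epsilon R}$ for all $R$.*

Our main theorem states that, up to a logarithm, they are the only obstacle.

**Theorem 3.3.** *There is a universal constant $C$ such that the following holds for every $\mathcal X$, every $T\le\infty$ and every class $F$. Let $\epsilon\alpha\ge1$ and $L=\log(2\epsilon\alpha)$.*

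*(a) If $F$ is not $(\epsilon,\alpha)$-sparse, then no real-time mechanism satisfies $\epsilon$-geo-indistinguishability and is $\alpha/2$-accurate on $F$.*

*(b) If $F$ is $(\epsilon,\alpha)$-sparse, then some real-time mechanism satisfies $CL\epsilon$-geo-indistinguishability and is $CL\alpha$-accurate on $F$.*

The quantity $\epsilon\alpha$ is the error measured in units of the noise needed for a single location in the plane. Since the loss depends on nothing else, we obtain an exact criterion.

**Corollary 3.4.** *A class admits a real-time mechanism with finite privacy level and finite error iff, for some $\alpha>0$, we have $\log N(\alpha,R)=O(R)$ as $R\to\infty$.*

## 4. A Mechanism for Real-Time Tracking

Theorem 3.3(b) follows from a more explicit statement.

**Theorem 4.1.** *Let $\alpha>0$, let $\ell\ge6$ be an integer, and let $k=2^\ell$. Suppose that*
$$\log N(\alpha,\;500\cdot2^j\ell\alpha)\le 2^jk\qquad\text{for all integers } j\ge0 .$$
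*Then there is a real-time mechanism that satisfies $(600k/\alpha)$-geo-indistinguishability and is $25\ell\alpha$-accurate on $F$.*

We choose the unit of distance so that $\alpha=1$, and set
$$A=25\ell,\qquad R_j=20\cdot2^jA,\qquad k_j=4\cdot 2^jk,\qquad \lambda=100k .$$

The mechanism maintains a set $S\subseteq F$ of candidates, initially $F$. At time $t$ it selects a *cell* $U$ of radius at most $A$, reports its center, and replaces $S$ by
$$S[U]=\{\mathbf x\in S: x_t\in U\}.$$
A *run* is a finite sequence of cells that can be selected in this way. The construction has three steps.

(a) We choose the cells so that uncertainty about the selected cell is compensated by a decrease in the packing number of $S$.

(b) We assign weights to the cells, which arbitrate between cells far from each other.

(c) We define the probability of each cell, using one secret tolerance $\theta$ for the entire trace.

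### 4.1 Choosing the cells

Let $N_j(S,t)$ be the number $N(1,R_j)$ for the class of suffixes $(x_s)_{s\ge t}$ of traces in $S$. It is monotone in $S$, it is $0$ for empty $S$, and it is at least $1$ otherwise. At $t=T+1$ it equals $1$ for nonempty $S$. Call two sets *separated* if every point of one is at distance more than $1$ from every point of the other.

**Lemma 4.2.** *If $U_1,\dots,U_n$ are pairwise separated and lie in one ball of radius $R_j$, then*
$$\sum_i N_j(S[U_i],t+1)\le N_j(S,t).$$

In particular $N_j(S,t)$ never increases along a run, so it is always at most $2^{2^jk}$.

Fix the current $S$ and $t$, and let $Y=\{x_t:\mathbf x\in S\}$. For $U\subseteq Y$ put
$$\mu(U)=N_0(S[U],t+1)/N_0(S,t).$$
The function $\mu$ is monotone, and is at least $2^{-k}$ on nonempty sets. Its values on separated sets within a ball of radius $R_0$ sum to at most $1$. Define
$$\tau_i=2^{-2^i},\qquad w_i=1+\ell\,2^{-i}.$$

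**Lemma 4.3.** *There is a countable family of cells $c$. Each has a center $z_c\in Y$, a nonempty set $U_c\subseteq Y$ within distance $A$ of $z_c$, and a level in $\{0,\dots,\ell\}$. They satisfy the following.*

1. *Any ball of radius $9A$ contains the centers of at most one cell of level $0$, and of at most $1/\tau_i$ cells of level $i\ge1$.*
2. *A cell of level $i\ge1$ has $\mu(U_c)\le\tau_{i-1}$.*
3. *If a ball of radius $9A$ contains the centers of a cell $c$ of level $0$ and of a cell of level $i\ge1$, then $\mu(U_c)\le1-\tau_i$.*
4. *Every $y\in Y$ lies in a cell of level $0$, or else some cell of some level $i\ge1$ contains all points of $Y$ within $w_i$ of $y$.*

We fix one such family for each run. The *gain* of a cell is $g_c=\log(1/\mu(U_c))$. Its *slope* is $s_c=0$ at level $0$, and $s_c=8\cdot2^i$ at level $i\ge1$.

The slope is, up to a constant, the privacy cost of selecting the cell. Cells of level $0$ act as free predictions. The others pay for themselves, since item 2 gives $s_c\le16g_c$. Note also that $s_c\le8k\le\lambda$.

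### 4.2 Weights for distant cells

Two cells are *near* if their centers are within $8A$; in particular, a cell is near itself. They are *at scale $j\ge1$* if
$$4\cdot2^jA<d(z_c,z_{c'})\le8\cdot2^jA.$$
Let $n_j(c)$ be the number of cells at scale $j$ from $c$, and define
$$u_j(c)=\mu(U_c)^6\,\frac{N_j(S[U_c],t+1)}{N_j(S,t)}\in(0,1].$$
The factor $\mu(U_c)^6$ compensates for the overlap between cells.

**Lemma 4.4.** *For every $j\ge1$ and every cell $c$,*
$$u_j(c)+\sum_{c'\text{ at scale }j\text{ from }c}u_j(c')\le1. \tag{1}$$
*Moreover, every run $c_1,\dots,c_n$ satisfies*
$$\sum_t g_{c_t}\le k,\qquad \sum_t\log\frac1{u_j(c_t)}\le k_j,\qquad \sum_t n_j(c_t)\le2^{2k_j}. \tag{2}$$

The weights are switched on gradually as the tolerance grows. Let $\chi_j(\theta)$ be $0$ for $\theta\le2^{j-1}A$, be $1$ for $\theta\ge2^jA$, and be linear in between. Put
$$v_c(\theta)=\prod_{j\ge1}u_j(c)^{\chi_j(\theta)}.$$
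For each $\theta$, at most one scale is being switched on. This is why the privacy costs of different scales will not add up.

### 4.3 Drawing a cell

Let $x$ be the current location and let $\theta\ge0$. For a cell of level $0$ put $\psi_c=1$. For a cell of level $i\ge1$ put
$$\psi_c=2^{\,s_c(\rho_c(x)-\theta-w_i/2)},\qquad \rho_c(x)=\min\{w_i,\;d(x,Y\setminus U_c)\},$$
where the distance to the empty set is infinite.

The *odds* $o(c,c')$ of $c'$ against $c$, and a *reserve* $\eta(c,c')\in[0,1]$, are defined by
$$
\begin{array}{lll}
o(c,c')=\psi_{c'}/\psi_c, & \eta(c,c')=s_{c'}/\lambda & \text{if $c,c'$ are near,}\\[1mm]
o(c,c')=2^{\,\lambda(d(x,z_c)-\theta-d(z_c,z_{c'})/4)},\quad & \eta(c,c')=1 & \text{otherwise.}
\end{array}
$$
Finally, let
$$O_c=\sum_{c'}o(c,c'),\qquad Q_c=\sum_{c'}(1+\eta(c,c'))\,o(c,c'),\qquad P_c(x,\theta)=\frac{v_c(\theta)}{Q_c}.$$
The sums converge because $n_j(c)\le2^{2k_j}$ by (2). Each cell has its own denominator, so we must check that the $P_c$ can serve as probabilities.

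**Lemma 4.5.** *For all $x$ and $\theta\ge0$, we have $\sum_c v_c(\theta)/O_c\le1$.*

Since $Q_c\ge O_c$, the remainder $P_\bot=1-\sum_cP_c$ is nonnegative. It is the probability of giving up. Figure 1 shows the complete mechanism.

> 1. Draw $\theta\ge0$ with density $\lambda e^{-\lambda\theta}$, and keep it secret. Set $S\leftarrow F$.
> 2. At each time $t$, on input $x_t$:
>    - take the cells and weights determined by the run so far;
>    - draw $c$ with probability $P_c(x_t,\theta)$, or $\bot$ with probability $P_\bot(x_t,\theta)$;
>    - if $c$ is drawn, report $z_c$ and set $S\leftarrow S[U_c]$;
>    - if $\bot$ is drawn, report a fixed point from now on.
>
> **Figure 1:** The real-time mechanism.

Privacy rests on the fact that a displacement of the location can be absorbed by an increase in the tolerance.

**Lemma 4.6.** *If $d(x,x')\le\delta$ and $\theta'=\theta+\delta$, then*
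$$P_c(x',\theta')\ge2^{-2s_c\delta}\,\frac{v_c(\theta')}{v_c(\theta)}\,P_c(x,\theta),\qquad P_\bot(x',\theta')\ge e^{-4\lambda\delta}P_\bot(x,\theta).$$

By (2), the losses in the first inequality have a bounded product along any run. The loss in the second is incurred at most once.

## 5. Tracking Highly Mobile Users

**Known routes.** The first courier of the running example can be served almost as well in real time as offline.

**Corollary 5.1.** *Suppose that $F$ is covered by $M\ge4$ balls of radius $r$ in the metric $d_\infty$. For every $\epsilon>0$ there is a real-time mechanism that satisfies $\epsilon$-geo-indistinguishability and whose error on $F$ is*
$$O\big((r+\epsilon^{-1}\log M)\log\log M\big).$$
*The bound does not depend on $T$ or on $\mathcal X$.*

**Convex classes.** Bounds on speed or acceleration, bounded deviations from a daily routine, and linear dynamics all define convex classes. For these, the whole loss can be moved to the error.

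**Corollary 5.2.** *Let $F$ be a convex class of traces in a separable normed space. Let $\alpha^*$ be the infimum of the $\alpha\ge1/\epsilon$ for which $F$ is $(\epsilon,\alpha)$-sparse. Let $E$ be the infimum of the errors of real-time mechanisms satisfying $\epsilon$-geo-indistinguishability. Then*
$$\alpha^*/2\le\max\{E,1/\epsilon\}\le O\big(\alpha^*\log^2(2\epsilon\alpha^*)\big).$$

**Infinitely many choices.** Let $F=\prod_t\{0,b_t\}$ on a line, with $b_t>0$. Two traces can separate while their disguises agree only at a time with $\alpha<b_t\le2R$. Conversely, the disguise $b_t/2$ covers both choices at every such time. Hence
$$\log N(\alpha,R)=\#\{t:\alpha<b_t\le2R\}.$$
For the third courier $b_t=t$, so this is at most $2R$. By Corollary 3.4 the courier can be tracked forever, although the class has no finite cover at any radius.

## 6. Comparison with Offline Mechanisms

We now compare real-time mechanisms with those that see the whole trace before reporting.

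**Linear motion.** Let $T<\infty$ and $0<a_1\le a_2\le\dots\le a_T$. Let $F$ consist of the traces $x_t=a_t\xi$ with $\xi\in\mathbb R^2$. Offline, one can apply the planar Laplace mechanism of [1] to $x_T$ and rescale, which gives error $O(1/\epsilon)$.

Put $t_1=1$, and let $t_{i+1}$ be the first time $t$ with $a_t\ge4a_{t_i}$. Let $m$ be the number of times defined in this way.

**Proposition 6.1.** *The optimal real-time error on this class under $\epsilon$-geo-indistinguishability is $\Theta(m/\epsilon)$.*

For the second courier $a_t=t$, and the error is $\Theta(\epsilon^{-1}\log T)$. For $a_t=4^t$ it is $\Theta(T/\epsilon)$. Thus ordinary packing numbers do not determine the real-time error, even approximately.

**The logarithm is necessary.** There is also a smaller obstacle, which sequential packings do not detect. A mechanism may have to react to a movement before knowing whether it is part of a route or only a small deviation from one.

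**Theorem 6.2.** *For every $n\ge2$ there are an integer $k$ with $\log k=\Theta(n\log n)$, and a finite class $F$ of traces on a line, with the following properties. The class is covered by $2^k$ balls of radius $1$. Every real-time mechanism that satisfies $\epsilon$-geo-indistinguishability and has error less than $n/2$ on $F$ has $\epsilon>nk$.*

This class is $(k,2)$-sparse, because $N(2,R)\le2^k$ for all $R$ and $N(2,R)=1$ for $R\le1$. Since $n=\Theta(\log k/\log\log k)$, the factor $L$ in Theorem 3.3(b) cannot be replaced by
$$o\big(\log(\epsilon\alpha)/\log\log(\epsilon\alpha)\big).$$

On the same class, the offline exponential mechanism with $\epsilon=k$ has constant error. The factor $\log\log M$ in Corollary 5.1 is therefore a true cost of real-time reporting, up to a factor $\log\log\log M$.

## 7. Related Work

The closest results were discussed in Section 2. Here we record the origins of the techniques, and some other models.

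Proposition 3.2 adapts the packing argument of [8], and the upper bound in Proposition 6.1 uses the $K$-norm mechanism from the same paper. The candidate set follows the median mechanism [17]. Shifting one secret variable to cover many queries is the idea behind the sparse vector technique [7].

Using a sequential complexity of the remaining candidates as a potential goes back to Littlestone [13]. Tree-based complexities are standard in online learning [16], and the contextual Shtarkov sums of [14] are close in spirit to our weights. The doubly exponential thresholds in Lemma 4.3 follow Seymour's region growing [18]. The exponential clocks in Lemma 4.4 and the inequality for reciprocal matrices in Lemma 4.5 are elementary devices that we do not claim as new.

Other work on private trajectories uses different settings. It includes causal filtering of signals [10], mechanisms for Markov chain trajectories [2], and linear programming for context-dependent vehicle locations [6]. We know of no earlier characterization of real-time release under $d_\infty$ for arbitrary classes.

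## 8. Conclusion and Future Work

We have shown that one combinatorial quantity governs the real-time release of location traces under geo-indistinguishability. The number of queries matters only through the sequential packings that it makes possible.

Three questions remain. The first is to close the $\log\log$ gap between Theorems 3.3 and 6.2. The second is whether, for general classes, the loss in $\epsilon$ can be made constant at the price of a larger error; Theorem 6.2 does not exclude this. The third is to implement the mechanism efficiently for concrete mobility models.

## Appendix

### A. The mechanism

**Proof of Lemma 4.2.** For each $i$, take a sequential packing of the suffixes of $S[U_i]$ from time $t+1$. Extend each member back to time $t$, using a trace of $S[U_i]$ with that suffix. Extend every disguise by the center of the ball.

Members with the same $i$ still satisfy condition 2 of Definition 3.1. Members with different $i$ satisfy it at time $t$. So the union is a sequential packing of the suffixes of $S$ from time $t$. ∎

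**Proof of Lemma 4.3.** In this proof $B(y,r)$ denotes the set of points of $Y$ within $r$ of $y$. Note that $\tau_0=1/2$, $\tau_\ell=2^{-k}$ and $\sum_{i=1}^\ell w_i\le2\ell$. Define
$$D_\ell=0,\quad D_{i-1}=D_i+4w_i+2,\qquad r_0=2D_0+1,\quad r_i=r_{i-1}+w_i+1\qquad(1\le i\le\ell).$$
Then $D_0\le10\ell$ and $r_\ell\le24\ell$.

*Cells of level 0.* Call $y\in Y$ *heavy* if $\mu(B(y,D_0))>1/2$. Let $H$ be a maximal set of heavy points with pairwise distances greater than $r_0$. Every heavy point is then within $r_0$ of a point of $H$.

The $D_0$-balls around points of $H$ are separated, so no two of them lie in one ball of radius $R_0=20A$. Hence the points of $H$ are more than $19A$ apart.

For $h\in H$, let $i(h)$ be the least $i\in\{1,\dots,\ell\}$ such that
$$\mu\big(B(h,R_0)\setminus B(h,r_i)\big)\ge\tau_i,$$
and let $i(h)=\ell+1$ if there is none. Define the inner ball $I_h=B(h,r_{i(h)-1})$. The cell of level $0$ centered at $h$ is
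$$U_h=B(h,\,r_{i(h)-1}+w_{i(h)})\ \text{ if } i(h)\le\ell,\qquad U_h=I_h\ \text{ otherwise.}$$
Its radius is at most $r_\ell\le A$. Put $Y_0=Y\setminus\bigcup_hI_h$. We record three facts.

(H1) If $i(h)\le\ell$, then $\mu(U_h)\le1-\tau_{i(h)}$. Indeed, $U_h$ is separated from $B(h,R_0)\setminus B(h,r_{i(h)})$.

(H2) If $1\le i<i(h)$, every subset of $Y_0\cap B(h,R_0)$ has $\mu<\tau_i$. Indeed, it avoids $B(h,r_{i(h)-1})$, so minimality of $i(h)$ gives $\mu<\tau_{i(h)-1}\le\tau_i$. In particular, $Y_0\cap B(h,R_0)$ is empty if $i(h)=\ell+1$.

(H3) Every subset of $Y_0$ of diameter at most $D_0$ has $\mu\le\tau_0$. Otherwise its points would be heavy, and heavy points lie in inner balls.

*Cells of positive level.* For $i=1,\dots,\ell$ in turn, let $\mathcal E_i$ be a maximal family of pairwise separated sets $E\subseteq Y_{i-1}$ with diameter at most $D_i$ and $\mu(E)\ge\tau_i$. Obtain $Y_i$ from $Y_{i-1}$ by removing every point within distance $1$ of a point of some $E\in\mathcal E_i$.

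By maximality, every subset of $Y_i$ of diameter at most $D_i$ has $\mu<\tau_i$. Since singletons have $\mu\ge\tau_\ell$, the set $Y_\ell$ is empty.

Each $E\in\mathcal E_i$ gives a cell of level $i$, centered at any point of $E$:
$$U_E=\{y\in Y_{i-1}:d(y,E)\le2w_i+1\}.$$
This is a subset of $Y_{i-1}$ of diameter at most $D_{i-1}\le A$. Hence $\mu(U_E)\le\tau_{i-1}$, where for $i=1$ we use (H3). This proves item 2.

*Items 1 and 3.* A ball of radius $9A$ contains at most one point of $H$. The sets $E\in\mathcal E_i$ with centers in it are separated and lie in a ball of radius $9A+D_0\le R_0$, so there are at most $1/\tau_i$ of them. This proves item 1. Since $\mathcal X$ is separable, it also shows that the family of cells is countable.

If the ball contains $h\in H$ and the center of some $E\in\mathcal E_i$, then $E\subseteq Y_0\cap B(h,R_0)$. By (H2) we have $i\ge i(h)$, and (H1) gives item 3.

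*Item 4.* Let $y$ lie in no cell of level $0$, so that $y\in Y_0$. We claim that
$$B(y,w_i)\subseteq Y_{i-1}\quad\text{for some } i\in\{1,\dots,\ell\}. \tag{3}$$

If this fails for $i=1$, then $B(y,w_1)$ meets some $I_h$, and so $d(y,h)\le A$. By (H2), the index $i=i(h)$ is at most $\ell$. Since $y\notin U_h$, the ball $B(y,w_i)$ misses $I_h$. It misses the other inner balls because their centers are more than $19A$ from $h$. Thus it lies in $Y_0$.

If one of its points were removed at a stage $i'<i$, some $E\in\mathcal E_{i'}$ would lie in $B(h,R_0)$. This contradicts (H2), and (3) follows.

Take the largest $i$ satisfying (3). Then $B(y,w_i)\not\subseteq Y_i$. For $i=\ell$ this holds because $Y_\ell$ is empty, and for $i<\ell$ it follows from maximality and $w_{i+1}\le w_i$. So some point of $B(y,w_i)$ is within $1$ of some $E\in\mathcal E_i$. Together with (3), this gives $B(y,w_i)\subseteq U_E$. ∎

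**Proof of Lemma 4.4.** Put $\pi_c=\mu(U_c)^6$. We first show that $\sum\pi_c\le1$ over the cells centered in any ball of radius $9A$.

This is clear if no cell of positive level occurs. Otherwise, let $i_0$ be the least positive level that occurs. By Lemma 4.3, level $i\ge1$ contributes at most $\tau_{i-1}^6/\tau_i=\tau_i^2$, and $\sum_{i\ge i_0}\tau_i^2\le\tau_{i_0}$. Level $0$ contributes at most $1-\tau_{i_0}$. The claim follows.

Give each cell $c'$ an independent exponential random variable of rate $\pi_{c'}$. Call $c'$ a *winner* if its variable is the smallest among the cells centered within $9A$ of $z_{c'}$. By the claim, this has probability at least $\pi_{c'}$. Almost surely, distinct winners have centers more than $9A$ apart, so their sets are separated.

The cell $c$ and all cells at scale $j$ from it lie in the ball of radius $8\cdot2^jA+A\le R_j$ around $z_c$. Applying Lemma 4.2 to the winners among them, and taking expectations, gives (1).

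Along a run, the ratios $N_j(S[U_{c_t}],t+1)/N_j(S,t)$ telescope. Their product is therefore at least $2^{-2^jk}$. For $j=0$ this gives $\sum_tg_{c_t}\le k$. For $j\ge1$ it gives
$$\sum_t\log(1/u_j(c_t))\le6k+2^jk\le k_j.$$

Every cell is the last cell of some run, so every cell has $u_j\ge2^{-k_j}$. By (1),
$$n_j(c)\,2^{-k_j}\le1-u_j(c)\le\log(1/u_j(c)).$$
Summing along a run gives $\sum_tn_j(c_t)\le k_j2^{k_j}\le2^{2k_j}$. ∎

**Proof of Lemma 4.5.** Let $J=\{j\ge1:\theta\ge2^jA\}$. Put $a(c,c')=u_j(c')/u_j(c)$ if $c,c'$ are at a scale $j\in J$, and $a(c,c')=o(c,c')$ otherwise. We claim that
$$a(c,c')\,a(c',c)\ge1\quad\text{for all }c,c'. \tag{4}$$

For near pairs, and for pairs at a scale in $J$, the product is $1$. For a pair at a scale $j\notin J$, the distance $D$ between the centers satisfies $D>4\cdot2^jA>4\theta$. By the triangle inequality, the product is at least $2^{\lambda(D/2-2\theta)}\ge1$.

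Put $q_c=v_c(\theta)/O_c$. Using $O_c\ge o(c,c)=1$, and then (1),
$$\frac1{q_c}\ge O_c\prod_{j\in J}\frac1{u_j(c)}\ge O_c+\sum_{j\in J}\Big(\frac1{u_j(c)}-1\Big)\ge\sum_{c'}a(c,c').$$

By (4), we have $q_c^2a(c,c')+q_{c'}^2a(c',c)\ge2q_cq_{c'}$. Hence, with sums over any finite set of cells,
$$\sum_cq_c\ge\sum_{c,c'}q_c^2\,a(c,c')\ge\Big(\sum_cq_c\Big)^2 .$$
Thus $\sum_cq_c\le1$. ∎

**Proof of Lemma 4.6.** Primes denote values at $(x',\theta')$. The functions $\rho_c(\cdot)$ and $d(\cdot,z_c)$ are 1-Lipschitz. Therefore $\rho_c(x)-\theta$ and $d(x,z_c)-\theta$ both change by an amount in $[-2\delta,0]$. For near and distant pairs alike, this gives
$$2^{-2\lambda\eta(c,c')\delta}\le\frac{o'(c,c')}{o(c,c')}\le2^{2s_c\delta}. \tag{5}$$
The upper bound yields $Q'_c\le2^{2s_c\delta}Q_c$, which is the first inequality of the lemma.

For the second, suppose first that $\kappa=4\lambda\delta\le1$. The lower bound in (5), together with $2^{-u}\ge1-u$ for $u\ge0$ and $\eta\le1$, gives
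$$Q'_c\ge Q_c-\kappa\sum_{c'}\eta(c,c')\,o(c,c')=(1-\kappa)Q_c+\kappa O_c .$$
Since $v_c$ is nonincreasing and $u\mapsto1/u$ is convex,
$$P'_c\le(1-\kappa)P_c+\kappa\,v_c(\theta)/O_c .$$
Summing over $c$ and using Lemma 4.5, we obtain $P'_\bot\ge(1-\kappa)P_\bot$.

For general $\delta$, embed $\mathcal X$ isometrically in a normed space, which is possible for every metric space. Keep the cells and weights fixed. The formulas of Section 4.3 make sense for $x$ in the larger space. Lemma 4.5 and the argument above remain valid there, since they use only the triangle inequality for $x$.

Divide the segment from $(x,\theta)$ to $(x',\theta')$ into $n\ge4\lambda\delta$ equal parts. This gives $P'_\bot\ge(1-4\lambda\delta/n)^nP_\bot$, and we let $n\to\infty$. ∎

**Proof of Theorem 4.1.** The mechanism of Figure 1 is real-time by construction.

*Privacy.* Let $\mathbf x,\mathbf x'$ be arbitrary traces with $d_\infty(\mathbf x,\mathbf x')=\delta<\infty$. Fix a run $c_1,\dots,c_n$, possibly followed by $\bot$. The cells and weights at each step depend only on the earlier cells, so they are the same for both inputs.

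Let $W(\mathbf x,\theta)$ be the probability of this sequence of outcomes, given $\theta$. By Lemma 4.6,
$$W(\mathbf x',\theta+\delta)\ge e^{-4\lambda\delta}\;2^{-2\delta\sum_ts_{c_t}}\;\prod_t\frac{v_{c_t}(\theta+\delta)}{v_{c_t}(\theta)}\;W(\mathbf x,\theta).$$

By (2), $\sum_ts_{c_t}\le16k$. Also by (2), the product is at least $2^{-(\Gamma(\theta+\delta)-\Gamma(\theta))}$, where $\Gamma=\sum_jk_j\chi_j$. The function $\Gamma$ vanishes on $[0,A]$. On each interval $[2^{j-1}A,2^jA]$ it has slope $k_j/(2^{j-1}A)=8k/A\le k$. Therefore
$$W(\mathbf x',\theta+\delta)\ge e^{-(4\lambda+33k)\delta}\,W(\mathbf x,\theta).$$

The density of the tolerance at $\theta+\delta$ is $e^{-\lambda\delta}$ times its density at $\theta$. After integration, the sequence is at least $e^{-600k\delta}$ times as likely under $\mathbf x'$ as under $\mathbf x$.

There are countably many outcomes at each step, so the inequality holds for every event that depends on finitely many steps. By the monotone class theorem it holds for all events. The reports are functions of the outcomes, so privacy follows.

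*Accuracy.* Fix $\mathbf x\in F$ and $\theta\le1/4$. Then $v_c(\theta)=1$ for every cell. We show that, with probability at least $3/4$, every step selects a cell containing the current location. Since $\frac34(1-e^{-\lambda/4})\ge\frac23$, this proves $A$-accuracy.

Consider a step at which all earlier cells contained the location. Then $\mathbf x\in S$, and so $x_t\in Y$. Let $G$ be the set of cells containing $x_t$; it is nonempty by item 4 of Lemma 4.3. Let $G'$ consist of the other cells centered within $9A$ of $x_t$. For $c\in G$ define
$$\Psi=\sum_{c'\in G}\psi_{c'},\qquad p_c=\frac{\psi_c}{\Psi},\qquad \bar s=\sum_{c'\in G}p_{c'}s_{c'},$$
$$b=\frac1\Psi\sum_{c'\in G'}\psi_{c'},\qquad f_c=\sum_{c'\text{ not near }c}o(c,c').$$

Every cell near $c$ belongs to $G\cup G'$. Hence $\psi_cQ_c\le\Psi\,(1+\bar s/\lambda+2b+2f_c)$, and so
$$P_c\ge p_c\,e^{-\gamma_c},\qquad\text{where }\gamma_c=\bar s/\lambda+2b+2f_c. \tag{6}$$

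We claim that
$$b\le2g_c/k^2\quad\text{for every }c\in G. \tag{7}$$

A cell $c'\in G'$ of level $i\ge1$ has $\rho_{c'}(x_t)=0$. Since $s_{c'}w_i=8(2^i+\ell)$, it has $\psi_{c'}\le(\tau_i/k)^4$. If $i_0$ is the least positive level in $G'$, item 1 of Lemma 4.3 bounds the total of these values by $\sum_{i\ge i_0}\tau_i^3/k^4\le\tau_{i_0}/k^4$. There are two cases.

- Suppose that $G$ contains a cell of level $0$. Then $\Psi\ge1$, and $G'$ contains no cell of level $0$. If $G'$ is empty, then $b=0$. Otherwise $b\le\tau_{i_0}/k^4$. By item 3, the cell of level $0$ has gain at least $\tau_{i_0}$, and all other cells have gain at least $1$.
- Suppose that $G$ contains no cell of level $0$. Then all its cells have gain at least $1$. By item 4, some $c\in G$, of level $i\ge1$, has $\rho_c(x_t)=w_i$. As $\theta\le w_i/4$, we get $\Psi\ge2^{s_cw_i/4}\ge k^2$. The total of $\psi$ over $G'$ is at most $2$, so $b\le2/k^2$.

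This proves (7).

Now consider the *ideal process*, which at every step selects $c\in G$ with probability $p_c$. By (6), the probability that the first $n$ steps of the mechanism all select cells containing the location is at least
$$\mathbb E\,e^{-\sum_{t\le n}\gamma_{c_t}}\ge1-\mathbb E\sum_{t\le n}\gamma_{c_t},$$
where the expectation is over the ideal process. We bound the three parts of $\gamma$ separately.

First, $\bar s$ is the conditional expectation of $s_{c_t}$. Its expected total, divided by $\lambda$, is therefore at most $16k/\lambda=0.16$.

Second, by (7) and (2), the terms $2b$ sum to at most $4/k\le1/16$.

Third, let $c\in G$ and let $c'$ be at scale $j$ from $c$. Then $o(c,c')\le2^{\lambda(A-2^jA)}\le2^{-\lambda2^{j-1}A}$. By (2),
$$\sum_tf_{c_t}\le\sum_{j\ge1}2^{2k_j-\lambda2^{j-1}A}=\sum_{j\ge1}2^{-2^jk(50A-8)}<10^{-3}.$$

Thus $\mathbb E\sum_{t\le n}\gamma_{c_t}<1/4$ for every $n$. Taking $n=T$, or letting $n\to\infty$, completes the proof. ∎

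### B. The characterization and its consequences

**Proof of Proposition 3.2.** Take an $(\alpha,R)$-sequential packing of size $n$, and run the mechanism on all the disguises with the same seed. Let $E_i$ be the event that the output on $\mathbf y^i$ is within $\alpha/2$ of $\mathbf x^i$. Accuracy on $\mathbf x^i$ and privacy give $\Pr[E_i]\ge\frac23e^{-\epsilon R}$.

For $i\ne j$, let $t$ be the time in condition 2 of Definition 3.1. The mechanism makes the same report at time $t$ on $\mathbf y^i$ and on $\mathbf y^j$. This report cannot be within $\alpha/2$ of both $x^i_t$ and $x^j_t$. So the events are disjoint, and $n\le\frac32e^{\epsilon R}$. ∎

**Proof of Theorem 3.3.** Part (a) follows from Proposition 3.2. For (b), sparsity and $\epsilon\alpha\ge1$ give
$$\log N(\alpha,500\cdot2^j\ell\alpha)\le1+750\cdot2^j\ell\epsilon\alpha\le2^j\cdot751\,\ell\epsilon\alpha .$$
Let $\ell\ge6$ be least with $2^\ell\ge751\,\ell\epsilon\alpha$. Then $\ell>6$, and minimality gives $2^\ell<1502\,\ell\epsilon\alpha$. Hence $\ell=O(L)$ and $k/\alpha=O(L\epsilon)$. Now apply Theorem 4.1. ∎

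**Proof of Corollary 3.4.** Necessity follows from Proposition 3.2. For sufficiency, recall that $N(\alpha,R)$ is nondecreasing in $R$ and equals $1$ for $R\le\alpha/2$. The growth condition therefore implies $(\epsilon,\alpha)$-sparsity for all large $\epsilon$, and Theorem 3.3(b) applies. ∎

**Proof of Corollary 5.1.** For $\alpha\ge2r$, each ball of the cover contains at most one trace of a sequential packing. So $N(\alpha,R)\le M$ for all $R$. Apply Theorem 4.1, taking $k$ to be the least power of two that is at least $\max\{64,\log M\}$, and $\alpha=\max\{2r,600k/\epsilon\}$. ∎

**Proof of Corollary 5.2.** The lower bound follows from Theorem 3.3(a). For the upper bound, assume $\alpha^*<\infty$. Let $K$ be the mechanism of Theorem 3.3(b) for $\alpha=2\alpha^*$, where we may assume $C\ge1$.

Fix $\mathbf x^0\in F$ and put $\Phi(\mathbf x)=\mathbf x^0+(\mathbf x-\mathbf x^0)/(CL)$. This map acts on each time separately, sends $F$ into $F$, and divides distances by $CL$. Hence $\Phi^{-1}\circ K\circ\Phi$ is real-time, satisfies $\epsilon$-geo-indistinguishability, and is $(CL)^2\alpha$-accurate. ∎

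### C. The comparisons

**Proof of Proposition 6.1.** Suppose that a mechanism is $\beta$-accurate, with $\beta>0$. For $\sigma\in\{0,1\}^m$, define a trace and its disguise along a fixed line by
$$x^\sigma_t=4\beta a_t\sum_{i}\frac{\sigma_i}{a_{t_i}},\qquad y^\sigma_t=4\beta a_t\sum_{i:\,t_i<t}\frac{\sigma_i}{a_{t_i}}.$$
They are within $16\beta/3$ of each other.

If $\sigma$ and $\sigma'$ first differ at $i$, their disguises agree up to and including time $t_i$. At that time the traces are at least $4\beta(1-\frac13)>2\beta$ apart. Proposition 3.2 gives $2^m\le\frac32e^{16\epsilon\beta/3}$, so $\beta=\Omega(m/\epsilon)$.

For the upper bound, draw a secret $\rho$ from the gamma distribution with shape $2m+1$ and rate $\epsilon$. At each time $t_i$, report $x_{t_i}+\nu_i$, with $\nu_i$ drawn independently and uniformly from the disc of radius $\rho$. Integrating out $\rho$, the joint density of the $\nu_i$ is proportional to $e^{-\epsilon\max_i\|\nu_i\|}$. This gives $\epsilon$-geo-indistinguishability.

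At any other time $t$, report $(a_t/a_{t_i})z_{t_i}$ for the latest $t_i<t$. The error is at most $4\rho$, which by Markov's inequality is at most $12(2m+1)/\epsilon$ with probability at least $2/3$. ∎

**Proof of Theorem 6.2.** Put
$$p=2500n^2,\qquad b_j=p^{j+1},\qquad m=p^{n+1},\qquad B=101np^n,\qquad k=4B .$$

*The class.* Take an ordered tree of depth $n$ in which every node of depth $j-1$ has $2^{b_j}$ children. A *phase* has one time step for each leaf, from left to right. The *profile* of a node $v$ assigns to each leaf the depth of its lowest common ancestor with $v$. It exceeds the profile of the parent of $v$ by $1$ on the leaves below $v$, and agrees with it elsewhere. The profile of the root is zero.

For nodes $v_1,\dots,v_m$, let $\mathbf x(v_1,\dots,v_m)$ be the concatenation of their profiles. A node of depth $j\ge1$ has *cost* $p^j$, and the root has cost $0$. The class $F$ consists of the traces of total cost at most $B$.

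*The cover.* Replace each non-root node by its parent, and each root by a symbol $*$ with zero profile. This moves the trace by at most $1$, and the new sequence determines the original costs.

There are at most $2^{2p^j}$ nodes of depth $j-1$. Weight each new sequence by $2^{3(B-\text{original cost})}$, which is at least $1$ for sequences arising from $F$. Their number is therefore at most
$$2^{3B}\Big(1+\sum_{j=1}^n2^{2p^j-3p^j}\Big)^m\le2^{3B}\exp(2m2^{-p})\le2^{k}.$$

*A random input.* Draw $V_1,\dots,V_m$ independently. For $1\le j\le n$, with probability $1/b_j$ the node $V_i$ is uniform among those of depth $j$. Otherwise it is the root. Let $U_i$ be its parent, or $*$ for the root. Write $V=(V_i)$ and $U=(U_i)$.

Let the mechanism be $\beta$-accurate with $\beta<n/2$, and let $Z$ be its output on $\mathbf x(V)$. Since $d_\infty(\mathbf x(V),\mathbf x(U))\le1$, privacy bounds the conditional mutual information, in bits:
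$$I(V;Z\mid U)\le\mathbb E\,\mathrm{KL}\big(K(\mathbf x(V))\,\|\,K(\mathbf x(U))\big)\le\tfrac32\epsilon. \tag{8}$$

*Each phase leaks information.* Fix a phase $i$. Call a report an *alarm* if its distance from $0$ exceeds $\beta$. Let $f(v)$ be the probability, given $V_i=v$, of an alarm during phase $i$ at a leaf below $v$. Here a leaf counts as being below itself. Let $f_j$ be the average of $f$ over the nodes of depth $j$.

The expected total cost is $mn/p=np^n$. So with probability at least $0.99$, the phases before $i$ cost at most $100np^n$. In that event, any choice of $V_i$ can be completed by roots to a trace of $F$.

The mechanism is real-time, so its accuracy on the completed trace applies to phase $i$. Accurate reports raise no alarm at position $0$, and always raise one at position $n$. Hence $f_0\le\frac13+0.01$ and $f_n\ge0.66$, so
$$f_n-f_0\ge0.3 .$$

Given $U$ and $Z$, guess that $V_i$ is the child of $U_i$ containing the first alarm of phase $i$ below $U_i$. Guess arbitrarily if there is no such alarm.

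Let $v$ have parent $u$. The profiles of $v$ and $u$ agree before the first leaf below $v$. So, given $V_i=v$, the probability of an earlier alarm below $u$ is at most $f(u)$. The guess is therefore correct with probability at least $f(v)-f(u)$. Averaging, it is correct with probability at least $f_j-f_{j-1}$ given that $V_i$ has depth $j$.

The depth of $V_i$ is determined by $U$. Given $U$, a node $V_i$ of depth $j\ge1$ is uniform on $2^{b_j}$ values. Fano's inequality now yields
$$I(V_i;Z\mid U)\ge\sum_{j=1}^n\frac1{b_j}\Big((f_j-f_{j-1})\,b_j-1\Big)\ge0.3-\frac2{p^2}\ge\frac14 .$$

The $V_i$ are independent given $U$, so $I(V;Z\mid U)\ge\sum_iI(V_i;Z\mid U)\ge m/4$. Together with (8), this gives
$$\epsilon\ge\frac m6=\frac{2500}{6}\,n^2p^n>404\,n^2p^n=nk .\qquad∎$$
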